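# Wasserstein controlled gradient flows: when does the control determine the trajectory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control problem for Wasserstein gradient flows studied by Conforti, Kraaij, Tamanini and Tonon is posed over pairs made of a curve and a control of finite quadratic cost. We ask whether the control and the initial measure determine the curve. We consider internal energies $\int U(\rho)$ whose pressure is $C^2$, convex and strictly increasing. In dimension $d\ge2$ the answer is positive if and only if $U'(0^+)=-\infty$, the classical condition for infinite speed of propagation. Under this condition the controlled flow is an $L^1$-contraction in every dimension. When it fails and $d\geq 2$, a single gradient control steers one smooth density to two densities with disjoint supports. By a different mechanism, uniqueness also fails on the real line for the pressure $\rho^m$, for every $m>1$. Thus, among the pressures $\rho^m$ with $m\ge1$, and in every dimension, the control determines the trajectory only for the Boltzmann entropy.

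## 1 Introduction

Let $\mathcal E(\rho)=\int U(\rho)\,dx$ be an internal energy on $\mathcal P_2(\mathbb R^d)$, with pressure $P(r)=rU'(r)-U(r)$. Its gradient flow, steered by a vector field $u$ at the cost $\frac12\iint\rho|u|^2$, is
$$\partial_t\rho=\Delta P(\rho)-\nabla\cdot(\rho u).\tag{1.1}$$
Conforti, Kraaij, Tamanini and Tonon [CKTT24] show that the value function of the associated control problem solves the Hamilton–Jacobi equation whose uniqueness theory was begun in [CKT23]. Their main tool is a *controlled EVI* (evolution variational inequality). In its simplest form it reads
$$\frac{d}{dt}\frac12W_2^2(\rho_t,\nu)\le\mathcal E(\nu)-\mathcal E(\rho_t)-\int u_t\cdot(\boldsymbol t_{\rho_t}^{\nu}-\mathrm{id})\,\rho_t\,dx,\tag{1.2}$$
where $\boldsymbol t_{\rho_t}^\nu$ is the optimal transport map.

For $u=0$, inequality (1.2) has at most one solution with a given initial datum. In a Hilbert space this remains true with a forcing term, by Bénilan's theory of integral solutions [Bén72]. The issue does not arise in [CKTT24], where one optimizes over pairs $(\rho,u)$. Here we ask whether there is a map from controls to states behind this formulation: *can two admissible curves have the same initial datum and the same control?*

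**Crossing the vacuum.** Along an admissible curve, both the velocity of the particles and $\nabla U'(\rho)$ are square integrable with respect to $\rho$. Their product is therefore integrable along a typical particle path. This suggests that mass can reach $\{\rho=0\}$ at finite cost exactly when $U'(0^+)$ is finite. Diffusion is switched off on that set, and mass that has reached it might leave in more than one way. Since $U''(r)=P'(r)/r$, the dividing line is the convergence of $\int_0^1P'(r)\,dr/r$. This is also the criterion for finite speed of propagation in the uncontrolled equation; see [Váz07].

**Literature review.** For $P(r)=r$, uniqueness under the condition $\rho|u|^2\in L^1$ is known; see Porretta [Por15] and the references there. A probabilistic counterpart is that finite-energy diffusions do not hit the nodes of their density [Zhe85].

For nonlinear diffusion, the closest result is that of Fehrman and Gess [FG23]. They prove well-posedness of $\partial_t\rho=\Delta P(\rho)-\nabla\cdot(P(\rho)^{1/2}g)$ for $g\in L^2$, including $P(r)=r^m$ for all $m\ge1$. Their mobility is $P(\rho)$, whereas the Wasserstein mobility is $\rho$.

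For (1.1) itself, Kim and Zhang [KZ18] prove uniqueness for regular drifts, and $L^1$-contraction for strong solutions when $m$ is not too large in terms of the singularity of the drift. Barbu and Röckner [BR23] treat bounded drifts whose mobility is a Lipschitz function of the pressure, which excludes (1.1) for $P(r)=r^m$ with $m>1$. In the negative direction, Lü [Lü26] obtains non-uniqueness for nonlinear Fokker–Planck equations from rough divergence-free drifts. The admissible controls of [CKTT24] are instead limits of gradients.

**Our contribution.** For convex pressures and $d\geq2$, we show that the criterion above is necessary and sufficient in the full class of admissible curves. We also give a counterexample on the line for every porous medium exponent. Since (1.2) holds for all admissible pairs, it selects neither of the two curves in our examples.

The uniqueness proof combines truncation of the density, as in [FG23], with the classical observation that a flux which is $1/2$-Hölder in the unknown is compatible with $L^1$-contraction [Ott96]. The counterexample for $d\ge2$ moves pieces of mass at different times in a self-similar pattern. This idea comes from the theory of transport equations [Dep03, BCK24].

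On the line, pieces of mass cannot pass around each other, and a different idea is needed. We use the ratchet effect, by which a travelling wave transports populations with different diffusivities at different speeds [Rei02]. With nonlinear diffusion, two solutions of the *same* equation have different diffusivities. A sequence of ratchets accumulating at a point of vacuum can then let one solution through and hold the other back.

**Organization.** Section 2 states the assumptions and results, and Section 3 contains preliminary lemmas. Section 4 proves the contraction property. Sections 5 and 6 give the two counterexamples. Two elementary inequalities are collected in Appendix A.

## 2 Setting, assumptions and main results

**Frequently used notation.** We identify absolutely continuous measures with their densities and write $a\vee b=\max\{a,b\}$. Double integrals are over $[0,T]\times\mathbb R^d$ unless otherwise indicated. The constant $C$ may change from line to line.

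### 2.1 Setting and assumptions

**Assumption 2.1.** The pressure $P\in C([0,\infty))\cap C^2((0,\infty))$ is convex, with $P(0)=0$ and $P'>0$ on $(0,\infty)$.

We take $U(r)=r\int_1^rP(s)s^{-2}ds$. Assumption 2.1 implies McCann's convexity condition in every dimension, and it gives $U'(\infty)=\infty$. Moreover,
$$U'(0^+)=-\infty\quad\Longleftrightarrow\quad\int_0^1\frac{P'(r)}r\,dr=\infty .$$

### 2.2 Admissible curves

**Definition 2.2.** Let $u$ be a Borel vector field and let $(\rho_t)_{t\in[0,T]}$ be a curve of probability densities that is continuous in $\mathcal P_2(\mathbb R^d)$. We write $(\rho,u)\in\mathrm{Adm}_T$ if:

- (a) $P(\rho)\in L^1_{\rm loc}$ and $\nabla P(\rho)=\rho z$, with $\iint\rho(|u|^2+|z|^2)<\infty$;
- (b) equation (1.1) holds in the sense of distributions;
- (c) $u$ belongs to the closure of $\{\nabla\psi:\psi\in C_c^\infty([0,T]\times\mathbb R^d)\}$ in $L^2(\rho\,dx\,dt)$.

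We say that *the control determines the trajectory* if $(\rho^1,u),(\rho^2,u)\in\mathrm{Adm}_T$ and $\rho^1_0=\rho^2_0$ always imply $\rho^1=\rho^2$.

**Remark 2.3.** This is the class of [CKTT24, Definition 2.3] without potential and interaction energies. We have absorbed a factor $\frac12$ into $P$. That definition asks for $\rho\in AC^2([0,T],\mathcal P_2)$, and the bound on $z$ is deduced in the proof of the controlled EVI. We make this bound part of the definition; it implies $\rho\in AC^2$ by [AGS08, Theorem 8.3.1]. A potential $V\in C^1$ whose gradient grows at most linearly can be included by replacing $u$ with $u-\nabla V$.

### 2.3 Main results

**Theorem 2.4.** *Let $d\ge1$, let Assumption 2.1 hold, and suppose that $U'(0^+)=-\infty$. If $(\rho^1,u),(\rho^2,u)\in\mathrm{Adm}_T$, then*
$$\|\rho^1_t-\rho^2_t\|_{L^1}\le\|\rho^1_0-\rho^2_0\|_{L^1}\qquad\text{for all }t\in[0,T].$$

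**Theorem 2.5.** *Let $d\ge2$, let Assumption 2.1 hold, and suppose that $U'(0^+)>-\infty$. For every $T>0$ there are pairs $(\rho^+,u),(\rho^-,u)\in\mathrm{Adm}_T$ with the same control such that $\rho^\pm$ are continuous and compactly supported, $\rho_0^+=\rho_0^-\in C_c^\infty$, and $\rho_T^+$ and $\rho_T^-$ have disjoint supports.*

**Theorem 2.6.** *Let $d=1$ and $P(r)=r^m$ with $m>1$. For every $T>0$ there are pairs $(\rho^+,u),(\rho^-,u)\in\mathrm{Adm}_T$ with bounded densities and the same continuous initial datum such that, for some $c>0$,*
$$\int_0^\infty\rho_t^+\,dx=ct,\qquad\int_0^\infty\rho_t^-\,dx=0\qquad\text{for all }t\in[0,T].$$
*The control has compact support and satisfies $|u(t,x)|\le C|x|^{-1/m}$.*

**Corollary 2.7.** *Under Assumption 2.1 and for $d\ge2$, the control determines the trajectory if and only if $U'(0^+)=-\infty$. For $P(r)=r^m$ with $m\ge1$, in any dimension $d\geq1$, it does so if and only if $m=1$.*

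Degeneracy of the diffusion is thus compatible with uniqueness. If $P'(r)=|\log r|^{-\gamma}$ near zero, with $\gamma>0$ and $d\ge2$, the control determines the trajectory exactly when $\gamma\le1$.

We do not treat interaction energies. On the line, we also leave open the pressures with $U'(0^+)>-\infty$ that are not powers.

## 3 Preliminary results

Section 3.1 shows that admissible curves can be renormalized away from the densities $0$ and $\infty$. Section 3.2 describes two ways of moving mass with gradient fields.

### 3.1 Renormalization

For $(\rho,u)\in\mathrm{Adm}_T$, put $j=\rho(u-z)$ and $e=\rho(|u|+|z|)^2\in L^1$. Then
$$\partial_t\rho+\nabla\cdot j=0,\qquad|j|^2\le\rho e,\qquad|z||j|\le e.\tag{3.1}$$
For $a>0$, the function $\rho\vee a$ is a Lipschitz function of $P(\rho)$. Hence
$$\nabla(\rho\vee a)=\mathbf 1_{\{\rho>a\}}\frac z{U''(\rho)},\qquad|\nabla(\rho\vee a)|\le\frac{\rho|z|}{P'(a)}.\tag{3.2}$$

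**Lemma 3.1.** *Let $\zeta$ be continuous and piecewise $C^1$, with compact support in $(0,\infty)$, and let $\beta(r)=\int_0^r\zeta$. Then $\nabla\beta(\rho)$, $\nabla\zeta(\rho)$ and $\zeta(\rho)j$ belong to $L^2$. For all $t\in[0,T]$ and $\varphi\in C^1_c(\mathbb R^d)$,*
$$\int\big(\beta(\rho_t)-\beta(\rho_0)\big)\varphi=\int_0^t\!\!\int\zeta(\rho)j\cdot\nabla\varphi+\varphi\,\nabla\zeta(\rho)\cdot j.\tag{3.3}$$

*Proof.* The integrability follows from (3.1) and (3.2). Since $z=0$ a.e. on each positive level set of $\rho$, we may assume by approximation that $\zeta\in C^1$. Let $\operatorname{supp}\zeta\subset(a,b)$ with $a>0$.

A subscript $\varepsilon$ denotes convolution in $x$ with $\mathsf k_\varepsilon=\varepsilon^{-d}\mathsf k(\cdot/\varepsilon)$, where $\mathsf k(x)=2^{-d}e^{-\sum|x_i|}$. By the ordinary chain rule, (3.3) holds for $(\rho_\varepsilon,j_\varepsilon)$. By Cauchy–Schwarz, both $|j_\varepsilon|^2$ and $((\rho|z|)_\varepsilon)^2$ are at most $\rho_\varepsilon e_\varepsilon$.

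Consider a point $(t,x)$ where $a\le\rho_\varepsilon\le b$. Put $\psi=\rho_t\vee(a/2)$ and $c=\psi_\varepsilon(x)$. Then $c\ge a$, so $|\rho_t-c|\le2|\psi-c|$ everywhere. We use $\int\nabla\mathsf k=0$, the bound $|\nabla\mathsf k|\le C\mathsf k$, Lemma A.1 and (3.2) to obtain
$$|\nabla\rho_\varepsilon|(x)\le\frac C\varepsilon\,|\psi-c|_\varepsilon(x)\le C\,|\nabla\psi|_\varepsilon(x)\le C(\rho|z|)_\varepsilon(x)\le C\sqrt{e_\varepsilon(x)}.$$
Thus $\nabla\zeta(\rho_\varepsilon)$ is bounded in $L^2$, and it converges weakly to $\nabla\zeta(\rho)$.

Let $\tilde\zeta\in C_c((0,\infty))$ equal one on $[a,b]$. Along a subsequence, $\tilde\zeta(\rho_\varepsilon)j_\varepsilon\to\tilde\zeta(\rho)j$ a.e. Its square is bounded by $Ce_\varepsilon$, which converges in $L^1$, so the convergence is strong in $L^2$. We can therefore pass to the limit in every term of (3.3). ∎

### 3.2 Splitting and rearranging mass

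Fix a smooth probability density $f$ on $\mathbb R$ that is positive exactly on $(-1,1)$ and monotone near $\pm1$. A *box* is a product of nondegenerate compact intervals. For an interval $I$, let $f_I$ be the affine image of $f$ on $I$. For a box $B=\prod I_i$, let $F_B(x)=\prod f_{I_i}(x_i)$. Fix also a smooth nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,\frac13]$, $\omega=1$ on $[\frac23,\infty)$, and $0<\omega<1$ in between.

A *potential* in an open set $O$ is a measurable function $\phi(t,x)$ that vanishes for $x$ outside a compact subset of $O$. We require it to be Lipschitz in $x$, locally uniformly in $t$ outside a finite set of times. A *motion* in $O$ consists of a potential $\phi$ and a smooth compactly supported $G\ge0$ on $[0,1]\times\mathbb R^d$, constant in time near $t=0$ and $t=1$, such that
$$\partial_tG+\nabla\cdot(G\nabla\phi)=0,\qquad\iint G|\nabla\phi|^2<\infty .$$
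Motions can be reversed, rescaled in time and concatenated.

**Lemma 3.2.**

*(a) Given a box $B\subset O$ and $N\in\mathbb N$, there are disjoint boxes $B_1,\dots,B_N\subset B$ and a motion in $O$ from $F_B$ to $N^{-1}\sum F_{B_i}$ whose density stays supported in $B$.*

*(b) Let $d\ge2$, and let $(B_i)$ and $(B_i')$ be two lists of $N$ disjoint boxes in an open cube $Q$. There are smoothly varying disjoint boxes $B_i(t)\subset Q$ joining $B_i$ to $B_i'$, and one smooth potential $\phi$ in $Q$, such that every $(F_{B_i(t)},\phi)$ is a motion.*

*Proof.* (a) Write $B=I\times B'$. Choose disjoint intervals $I_1,\dots,I_N$ in the interior of $I$, and put $B_i=I_i\times B'$. Define
$$\tilde f=\frac1N\sum_if_{I_i},\qquad g=(1-\omega(t))f_I+\omega(t)\tilde f,\qquad H(\xi)=\int_{-\infty}^\xi(f_I-\tilde f).$$
Then $\partial_tg+\partial_\xi(\dot\omega H)=0$. Since $f$ is monotone near $\pm1$, we have $|H|\le Cf_I$. Put $w=\dot\omega H/g$, with $w=0$ where $g=0$. Then $|w|\le C\dot\omega/(1-\omega)$ for $t<\frac23$, and $w=0$ afterwards. By Lemma A.2, $gw^2\le Cf_I\dot\omega^2/(1-\omega)\le Cf_I$. Take $G=g(t,x_1)F_{B'}(x')$ and $\phi=\chi(x)\int_0^{x_1}w(t,\xi)\,d\xi$, where $\chi\in C_c^\infty(O)$ equals one near $B$.

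(b) For $d\ge2$, the set of $N$-tuples of distinct points of $Q$ is connected. Join the centres of the two lists by a smooth path in this set. Shrink the boxes to small cubes, move the cubes along the path, and inflate them again. The velocity on $B_i(t)$ has the form $(a_{ik}(t)x_k+b_{ik}(t))_{k\le d}$, so it is the gradient of a quadratic polynomial. Glue these polynomials with cutoffs having disjoint supports. ∎

## 4 The contraction property

We first compare truncations of the two densities. The error is a part of the total energy $\iint e$, and it disappears as the truncation is removed, provided $U'$ is unbounded at both ends of $(0,\infty)$.

*Proof of Theorem 2.4.* By assumption, $U'$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. For $L>0$, define
$$\zeta(r)=\min\{1,(L+1-|U'(r)|)_+\},\qquad\beta(r)=\int_0^r\zeta .$$
Write $\operatorname{supp}\zeta=[a,b]$, and let $\bar r$ be the projection of $r$ onto $[a,b]$. We have $\zeta(r)\ge c\min\{r-a,b-r\}$ on $[a,b]$, and therefore
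$$|\bar r-\bar s|^2\le C|\beta(r)-\beta(s)|\qquad\text{for all }r,s\ge0.\tag{4.1}$$

Set $w=\beta(\rho^1)-\beta(\rho^2)$. Lemma 3.1 gives $\partial_tw+\nabla\cdot Y=f^1-f^2$, where
$$Y=\zeta(\rho^1)j^1-\zeta(\rho^2)j^2,\qquad f^i=\nabla\zeta(\rho^i)\cdot j^i .$$
Here $\nabla w,Y\in L^2$. By (3.1) and (3.2),
$$|f^i|\le e^i\,\mathbf 1_{\{L<|U'(\rho^i)|<L+1\}}.\tag{4.2}$$
Let $\eta(s)=\sqrt{s^2+\varepsilon^2}-\varepsilon$. Mollifying the equation for $w$ in $x$ and passing to the limit, we find
$$\int\eta(w_t)-\int\eta(w_0)=\int_0^t\!\!\int\eta''(w)\nabla w\cdot Y+\eta'(w)(f^1-f^2).\tag{4.3}$$

To estimate the first term on the right, note that
$$\zeta(\rho^i)j^i=\zeta(\bar\rho^i)\bar\rho^i\,u-P'(\bar\rho^i)\nabla\beta(\rho^i).$$
The functions $r\zeta(r)$ and $P'(r)$ are Lipschitz on $[a,b]$. By (4.1), we can thus write $Y=-P'(\bar\rho^1)\nabla w+R$, with
$$|R|\le C|w|^{1/2}\,\mathsf h,\qquad\mathsf h=|u|\mathbf 1_{\{\rho^1\vee\rho^2>a\}}+|\nabla\beta(\rho^2)|\in L^2 .$$
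Since $P'(\bar\rho^1)\ge P'(a)>0$, Young's inequality gives $\nabla w\cdot Y\le C|w|\mathsf h^2$. The function $|s|\eta''(s)$ is bounded by one and tends to zero pointwise as $\varepsilon\to0$. Dominated convergence in (4.3) yields
$$\|\beta(\rho^1_t)-\beta(\rho^2_t)\|_{L^1}\le\|\rho^1_0-\rho^2_0\|_{L^1}+\iint|f^1|+|f^2| ,$$
where we also used that $\beta$ is $1$-Lipschitz. As $L\to\infty$, we have $\beta(r)\uparrow r$, and the last integral tends to zero by (4.2). ∎

## 5 Non-uniqueness in dimension $d\ge2$

We construct three densities $\sigma^0,\sigma^+,\sigma^-$ with disjoint positivity sets. The first breaks into ever smaller and more dilute pieces and disappears into a Cantor set in space-time. Each of the other two emerges from that set at the same rate. Both $\sigma^0+\sigma^+$ and $\sigma^0+\sigma^-$ then solve the continuity equation, and disjointness lets us use one control for both.

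Let $Q=(0,1)^d$ and fix disjoint boxes $B^0,B^+,B^-\subset Q$. The starting point is
$$E^0=(1-\omega(t))F_{B^0},\qquad E^\pm=\omega(t)F_{B^\pm}.$$
The density $E^0+E^\pm$ transfers mass from $B^0$ to $B^\pm$ without transporting it. The next lemma replaces this transfer with a motion and many smaller transfers of the same kind.

Put $L=2^{d+1}$ and $s=1/(2L+1)$. Choose an integer $n$ such that $r=1/(2n)$ satisfies $2r^2\le s$, and set $N=Ln^d$. Then $Nr^d=2$. Let $x_q+rQ$, for $q=1,\dots,n^d$, be the cubes of side $r$ that tile $(0,\frac12)^d$. Let $t_l=(2l-1)s$ for $l=1,\dots,L$. For $\vartheta\in(0,s]$, we have $N$ disjoint *subcells*
$$Z_{l,q}=(t_l,t_l+\vartheta)\times(x_q+rQ),$$
whose union we call $Z$. The symbol $\bullet$ stands for any of $0,+,-$.

**Lemma 5.1.** *There are a constant $A$ and a potential $\phi$ in $Q$ with the following property. For every $\vartheta\in(0,s]$ there are smooth functions $G^\bullet\ge0$ with pairwise disjoint positivity sets such that:*

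1. *$G^\bullet=E^\bullet$ outside a compact subset of $(0,1)\times Q$;*
2. *on $Z_{l,q}$ we have $\phi=0$ and $G^\bullet(t,x)=\frac12E^\bullet\big(\frac{t-t_l}\vartheta,\frac{x-x_q}r\big)$;*
3. *$\partial_tG^\bullet+\nabla\cdot(G^\bullet\nabla\phi)=\mathbf 1_Z\,\partial_tG^\bullet$;*
4. *the sum $G=G^0+G^++G^-$ satisfies $G\le A$ and $\int_0^1\!\int G|\nabla\phi|^2+|\nabla G|^2/G\le A$.*

*Proof.* Lemma 3.2(a) provides $N$ disjoint boxes inside each $B^\bullet$. We label them $B^\bullet_{l,q}$. The intervals $(t_l,t_l+s)$ will be called windows. Nothing moves during a window, and we use the gaps between the windows as follows.

At the beginning of the first gap, split $F_{B^0}$ into $N^{-1}\sum F_{B^0_{l,q}}$, keeping $G^\pm=0$. Before the $l$-th window, use Lemma 3.2(b) to rearrange all $3N$ boxes so that $B^\bullet_{l,q}$ is placed at $x_q+rB^\bullet$ for every $q$, and all other boxes lie in $(\frac12,1)^d$. In the last gap, return all boxes to their original positions. Then reverse the splitting in $B^+$ and in $B^-$, using disjoint neighbourhoods of these boxes and keeping $G^0=0$.

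Between the initial splitting and the final merging, set $\omega_l(t)=\omega((t-t_l)/\vartheta)$ and
$$G^0=\frac1N\sum_{l,q}(1-\omega_l)F_{B^0_{l,q}(t)},\qquad G^\pm=\frac1N\sum_{l,q}\omega_lF_{B^\pm_{l,q}(t)}.$$
Properties 1–3 follow from the construction and from $Nr^d=2$. The parameter $\vartheta$ enters only through the weights $\omega_l\in[0,1]$, which are constant outside the windows. Hence the kinetic energy and the spatial $C^2$ norm of $G$ are bounded independently of $\vartheta$. Property 4 follows from Lemma A.2. ∎

*Proof of Theorem 2.5.* **Choice of scales.** Since $P'$ is nondecreasing and $\int_0^1P'(\xi)\,d\xi/\xi<\infty$, the numbers
$$\theta_k=\sum_{i=0}^k2^{i-k}P'(A2^{-i})$$
satisfy
$$\sum_k\theta_k<\infty,\qquad\theta_k\ge P'(A2^{-k}),\qquad\theta_{k+1}\ge\theta_k/2.\tag{5.1}$$
Put $\tau_k=r^{2k}\theta_0/\theta_k$. Then $\tau_0=1$, and $\vartheta_k:=\tau_{k+1}/\tau_k\le2r^2\le s$. Let $G_k^\bullet$ be given by Lemma 5.1 with $\vartheta=\vartheta_k$.

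The only cell of generation $0$ is $(0,1)\times Q$. A cell of generation $k$ is a translate of $(0,\tau_k)\times r^kQ$. The cells of generation $k+1$ inside it are the affine images of the subcells with parameter $\vartheta_k$. Let $\Omega_k$ be the union of the $N^k$ cells of generation $k$. For a function $g$ on $(0,1)\times Q$, let $[g]_k$ be its affine copy on each of these cells, extended by zero.

**The densities.** Define
$$\sigma_0^\bullet=E^\bullet,\qquad\sigma^\bullet_{k+1}=\sigma^\bullet_k+2^{-k}[G_k^\bullet-E^\bullet]_k .$$
These functions are smooth by property 1. By property 2 and induction, on $\Omega_k$ we have $\sigma^\bullet_k=2^{-k}[E^\bullet]_k$ and $\sigma^\bullet_{k+1}=2^{-k}[G^\bullet_k]_k$. Therefore $\sigma_k^\bullet$ converges uniformly to a continuous function $\sigma^\bullet$. The limit equals $\sigma^\bullet_k$ outside $\Omega_k$ and vanishes on $\bigcap_k\Omega_k$, so the three limits have disjoint positivity sets.

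Their sum $\sigma$ is at most $A2^{-k}$ on $\Omega_k$. A point with $\sigma>0$ thus has a neighbourhood that misses some $\Omega_k$, and $\sigma$ is smooth there. Put
$$\rho^\pm=\sigma^0+\sigma^\pm,\qquad\phi_k=\frac{r^{2k}}{\tau_k}[\phi]_k,\qquad v=\sum_k\nabla\phi_k,\qquad z=\mathbf 1_{\{\sigma>0\}}\nabla U'(\sigma).$$
The $k$-th term of $v$ vanishes outside $\Omega_k\setminus\Omega_{k+1}$.

**The cost.** We use $N^kr^{kd}2^{-k}=1$, property 4 and (5.1) to obtain
$$\iint_{\Omega_k\setminus\Omega_{k+1}}\sigma(|v|^2+|z|^2)\le A\Big(\frac{r^{2k}}{\tau_k}+\frac{\tau_k}{r^{2k}}P'(A2^{-k})^2\Big)\le C\theta_k .$$
Hence $\iint\sigma(|v|^2+|z|^2)<\infty$.

**The equation.** Let $\rho_k^\pm=\sigma_k^0+\sigma_k^\pm$. By property 3 and induction,
$$\partial_t\rho_k^\pm+\nabla\cdot\big(\mathbf 1_{\Omega_k^c}\,\rho^\pm v\big)=\frac{2^{-k}}{\tau_k}\big[\dot\omega\,(F_{B^\pm}-F_{B^0})\big]_k .$$
In each cell, the right-hand side transfers a mass $N^{-k}$ over a distance at most $\sqrt d\,r^k$. Its action on a test function $\varphi$ is therefore at most $\sqrt d\,r^k\|\nabla\varphi\|_\infty$ in absolute value. Letting $k\to\infty$ gives $\partial_t\rho^\pm+\nabla\cdot(\rho^\pm v)=0$, with
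$$\rho_0^\pm=F_{B^0},\qquad\rho_1^\pm=F_{B^\pm}.$$

Near every point where $\rho^\pm>0$, we have $\sigma=\rho^\pm$. For $a>0$, the function $P(\rho^\pm\vee a)$ is thus Lipschitz with gradient $\mathbf 1_{\{\rho^\pm>a\}}\rho^\pm z$. Letting $a\to0$ gives $\nabla P(\rho^\pm)=\rho^\pm z$. So conditions (a) and (b) of Definition 2.2 hold for both curves with
$$u=v+z.$$

**The gradient condition.** In $L^2(\rho^\pm dx\,dt)$, the field $v$ is the limit of $\nabla\sum_{i\le k}\phi_i$, truncated near finitely many times. The field $z$ is the limit of $\nabla\big(U'(\rho^\pm\vee a)-U'(a)\big)$ as $a\to0$. All of these are gradients of compactly supported functions that are uniformly Lipschitz in $x$. Mollification gives (c).

This proves the theorem for $T=1$. For general $T$, replace $\sigma^\bullet(t)$ by $\sigma^\bullet(t/T)$ and $v(t)$ by $T^{-1}v(t/T)$. ∎

**Remark 5.2.** The field $g=\sqrt\sigma\,u$ belongs to $L^2$, and both curves solve $\partial_t\rho=\Delta P(\rho)-\nabla\cdot(\sqrt\rho\,g)$. The failure of uniqueness therefore persists when the control is parametrized as in [FG23]. For $P(r)=r^m$, $m>1$ and $d\geq2$, the mobility $\rho^m$ in their uniqueness theorem cannot be replaced by $\rho$.

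## 6 Non-uniqueness on the line

In this section $d=1$, $P(r)=r^m$ with $m>1$, and $p(r)=\frac m{m-1}r^{m-1}$. Two positive solutions $(\rho_i,j_i)$ of the continuity equation solve (1.1) with a common control exactly when
$$\frac{j_2}{\rho_2}-\frac{j_1}{\rho_1}=\partial_x\big(p(\rho_1)-p(\rho_2)\big).\tag{6.1}$$
We seek such a pair on an interval $(x_0,0)$, with $\rho_1>\rho_2$ and with both densities vanishing at $0$. The larger one should have zero mean flux, while the smaller one flows into the origin. The solution $\rho_2$ can then be continued across the origin. The solution $\rho_1$ will serve as a barrier that confines a second solution with the same initial datum to the left.

No stationary pair has these properties, because (6.1) would force the positive function $p(\rho_1)-p(\rho_2)$ to increase towards the origin. The following time-periodic ratchet makes it decrease.

**Lemma 6.1.** *There are $\ell,J>0$, $\delta\in(0,1)$, and smooth time-periodic solutions $(\varrho_i,\jmath_i)$, $i=1,2$, of the continuity equation on $\mathbb R\times[0,\ell]$ that satisfy (6.1) and $\varrho_1>\varrho_2>0$. Near $x=0$ and $x=\ell$ they are independent of time, with*
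$$\varrho_1=2\varrho_2,\qquad\jmath_1=0,\qquad\jmath_2=J.\tag{6.2}$$
*Moreover, $\varrho_1(\ell)=\delta\varrho_1(0)$.*

*Proof.* **Reduction to two scalar conditions.** We use the mass of the first solution as a coordinate $y\in[0,1]$. Given smooth functions $Z(t,y)$ and $R(t,y)>0$ with $h:=Z_y\in(0,1)$, put $X(t,y)=\int_0^ydy'/R$. At the point $x=X(t,y)$, define
$$\varrho_1=R,\qquad\varrho_2=hR,\qquad\jmath_1=RX_t,\qquad\jmath_2=hRX_t-Z_t .$$
Both continuity equations hold, since $(\varrho_1,-\jmath_1)$ and $(\varrho_2,-\jmath_2)$ are the $(x,t)$-derivatives of $y$ and $Z$. As $\partial_x=R\partial_y$, condition (6.1) becomes
$$-Z_t=hR^2\,\partial_y\big(p(R)-p(hR)\big).$$
Introduce
$$\gamma(h)=(1-h^{m-1})^{\frac1{m-1}},\qquad\Gamma(h)=\frac{\gamma(h)^2}h,\qquad\Sigma=\frac m{m+1}\big(R\gamma(h)\big)^{m+1}.$$
Since $p(R)-p(hR)=p(R\gamma(h))$, the condition is equivalent to
$$\partial_y\Sigma=-\Gamma(h)Z_t.\tag{6.3}$$
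So we may choose $Z$ freely and recover $R$ by integration. Take
$$Z=\frac y2-Jt+\phi(t,y),\qquad\Sigma(t,y)=1+\int_0^y\Gamma\big(\tfrac12+\phi_y\big)(J-\phi_t)\,dy',$$
where $\phi$ is $2\pi$-periodic in $t$ and compactly supported in $y\in(0,1)$. When $J$ and $\|\phi\|_{C^1}$ are small, we have $h\in(0,1)$ and $\Sigma>0$.

The resulting pair is stationary and satisfies (6.2) near $y=0$. The same holds near $y=1$ provided that
$$\mathsf A(t)=\Sigma(t,1)-1\qquad\text{and}\qquad\mathsf B(t)=\int_0^1\gamma(h)\,\Sigma^{-\frac1{m+1}}\,dy$$
are independent of $t$. Indeed, $\mathsf B(t)$ is a constant multiple of the length $\ell=X(t,1)$. In that case $\delta=(1+\mathsf A)^{1/(m+1)}$. It remains to make $\mathsf A$ and $\mathsf B$ constant, with $\mathsf A<0$ and $J>0$.

**Making $\mathsf A$ and $\mathsf B$ constant.** Fix $\chi\in C_c^\infty(0,1)$ with $\chi\not\equiv0$. Fix $\psi_1,\psi_2\in C_c^\infty(0,1)$ such that the vectors $(\int\psi_i,\int y\psi_i)$ are linearly independent. We look for $\phi$ in the form
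$$\phi=\varepsilon\big(\chi''(y)\cos t-\chi'''(y)\sin t\big)+a_1(t)\psi_1(y)+a_2(t)\psi_2(y),$$
where $a=(a_1,a_2)$ is $C^1$, periodic and of mean zero. Then $(\mathsf A,\mathsf B)$ is a smooth function of $(t,a(t),\dot a(t),\varepsilon,J)$. At $\phi=0$ and $J=0$, its linearization in $\phi$ is
$$\Big(-\Gamma(\tfrac12)\int_0^1\phi_t\,dy,\quad\frac{\gamma(\frac12)\Gamma(\frac12)}{m+1}\int_0^1(1-y)\phi_t\,dy\Big),\tag{6.4}$$
because $\int\phi_y\,dy=0$. In the direction of $a$, this equals $\mathsf M\dot a$ for an invertible matrix $\mathsf M$. The map $a\mapsto\mathsf M\dot a$ is an isomorphism from mean-zero periodic $C^1$ functions onto mean-zero periodic continu.ous functions.

Apply the implicit function theorem to $(\mathsf A,\mathsf B)$ minus its time average. For small $(\varepsilon,J)$ we obtain $a$, depending smoothly on $(\varepsilon,J)$, for which $\mathsf A$ and $\mathsf B$ are constant. These two identities can be solved for $\dot a$, so $a$ satisfies a smooth ODE and is smooth.

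**The sign of $\mathsf A$.** First take $J=0$. The moments of order zero and one of $\chi''$ and $\chi'''$ vanish. By (6.4), this gives $\|a\|_{C^1}=O(\varepsilon^2)$. The constant $\mathsf A$ equals its time average $\langle\mathsf A\rangle$, and $\langle\phi_t\rangle=0$. Therefore
$$\mathsf A=-\Gamma'(\tfrac12)\Big\langle\int_0^1\phi_y\phi_t\,dy\Big\rangle+O(\varepsilon^3)=\varepsilon^2\,\Gamma'(\tfrac12)\int_0^1(\chi''')^2\,dy+O(\varepsilon^3).$$
Since $\Gamma'<0$, we can fix $\varepsilon>0$ for which $\mathsf A<0$. By continuity, this inequality persists for small $J>0$. ∎

*Proof of Theorem 2.6.* Equation (1.1) is invariant under
$$\rho\mapsto b\,\rho(b^{m-1}\lambda^2t,\lambda x),\qquad u\mapsto b^{m-1}\lambda\,u(b^{m-1}\lambda^2t,\lambda x).$$
It thus suffices to construct an example with some positive mass and some time horizon. Condition (c) is automatic on the line. Indeed, a test function can be given zero spatial integral by subtracting a widely spread bump of arbitrarily small height.

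**A sequence of ratchets.** Put $x_k=-\ell\delta^{mk}/(1-\delta^m)$. On $[x_k,x_{k+1}]$, define
$$(\rho_i,j_i)(t,x)=(\delta^k\varrho_i,\ \jmath_i)\big(\delta^{-(m+1)k}t,\ \delta^{-mk}(x-x_k)\big).$$
This rescaling preserves the continuity equation and (6.1). Where (6.2) holds, (6.1) says that
$$\partial_x\rho_1^m=\frac J{2^{-1}-2^{-m}}.$$
The slope is the same for all $k$ and the values at the junctions agree, so the pieces join smoothly. We obtain two smooth solutions of (1.1) on $[x_0,0)$ with a common control $u$, and
$$\rho_i\le C|x|^{1/m},\qquad|u|+|\partial_xp(\rho_i)|\le C|x|^{-1/m}.\tag{6.5}$$
For all $k$ and $t$ we have $j_1(t,x_k)=0$, $j_2(t,x_k)=J$ and $u(t,x_k)>0$.

**The solution that crosses the origin.** On $[x_0,0)$, let $(\rho^+,j^+)=(\rho_2,j_2)$.

To the left of $x_0$ we add a reservoir. Continue the stationary profile of $\rho_2$ near $x_0$ to a smooth function $\rho_*$ that is positive on an interval $(x_*,x_0]$, equals $e^{-1/(x-x_*)}$ just to the right of $x_*$, and vanishes for $x\le x_*$. Choose a probability density $\beta\in C_c^\infty((x_*,x_0))$. For $x\le x_0$, set
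$$\rho^+=\rho_*-Jt\beta,\qquad j^+=J\int_{-\infty}^x\beta .$$
For $t$ in a short interval $[0,T_0]$, this density is positive on $(x_*,x_0]$.

For $x>0$, let $\xi=xt^{-m/(m+1)}$ and $g(\xi)=c_0\,\xi^{1/m}(1-\xi)_+^{1/(m-1)}$, where $c_0$ is chosen so that $\int_0^1 g=J$. Set
$$\rho^+=t^{\frac1{m+1}}g(\xi),\qquad j^+=\int_\xi^\infty g+\frac m{m+1}\,\xi g(\xi),$$
with $\rho_0^+=0$ on $x>0$.

The continuity equation holds on each half-line. Since $j^+(t,x_k)=J=j^+(t,0^+)$, it holds on $\mathbb R$. Extend $u$ as $j^+/\rho^++\partial_xp(\rho^+)$ where $\rho^+>0$, and as zero elsewhere. Then $u$ has compact support and is smooth for $x<0$. The bounds (6.5) hold for $\rho^+$ and $u$ on both sides of the origin. As $m>1$, the function $|x|^{-1/m}$ is locally integrable, so $(\rho^+,u)$ is admissible. By construction, $\int_0^\infty\rho_t^+=Jt$.

**A barrier.** Choose $x'>x_0$ such that (6.2) holds on $[x_0,x']$. Since $\rho_0^+(x_0)<\rho_1(x_0)$, there is a smooth function $\varsigma_0>\rho_0^+$ on $(-\infty,x']$, constant near $-\infty$, with
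$$\varsigma_0(x_0)<\rho_1(x_0),\qquad\varsigma_0(x')>\rho_1(x').$$
For large $\Lambda$, the function $\varsigma=\varsigma_0+\Lambda t$ is a supersolution of (1.1) on $(-\infty,x']$ as long as $t\le T_0$ and $\Lambda t\le1$. Fix $T$ in this range such that $\varsigma(T,x_0)<\rho_1(x_0)$. Define
$$\bar\rho=\begin{cases}\varsigma&\text{on }(-\infty,x_0],\\ \min\{\varsigma,\rho_1\}&\text{on }[x_0,x'],\\ \rho_1&\text{on }[x',0).\end{cases}$$
This is a bounded weak supersolution on $[0,T]\times(-\infty,0)$, and $\bar\rho_0>\rho_0^+$. For large $k$, its flux vanishes at both ends of $D_k=(-k,x_k)$.

**The solution that stays on the left.** Choose smooth positive data $\rho_0^k\le\bar\rho_0$ on $\overline{D_k}$ that are constant near $-k$, equal to $\rho_1(0,\cdot)$ near $x_k$, and converge to $\rho_0^+$ in $L^1$. Consider (1.1) on $D_k$ with zero flux at both ends.

The function $\bar\rho$ is a supersolution of this problem. Since $u(t,-k)=0$ and $u(t,x_k)>0$, the function $c_ke^{-C_kt}$ is a subsolution for suitable $c_k,C_k>0$. Between these barriers the equation is uniformly parabolic with smooth coefficients. The classical existence theory [LSU68, Chapter V] and the comparison principle give a solution $\rho^k$ on $[0,T]$ with $0<\rho^k\le\bar\rho$.

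Testing with $p(\rho^k)$ and applying Young's inequality, we get
$$\int_0^T\!\!\int_{D_k}\rho^k|\partial_xp(\rho^k)|^2\le\frac2{m-1}\int_{D_k}(\rho_0^k)^m+\int_0^T\!\!\int_{-\infty}^0\bar\rho\,u^2\le C,$$
where the last step uses (6.5). The flux $j^k$ therefore satisfies $\iint|j^k|^2/\rho^k\le C$. Extended by zero, the pair $(\rho^k,j^k)$ solves the continuity equation on $\mathbb R$.

On compact subsets of $\{x<0\}$, the sequence $(\rho^k)^m$ is bounded in $L^2_tH^1_x$ and $\partial_t\rho^k$ is bounded in $L^2_tH^{-1}_x$. We apply the nonlinear form of the Aubin–Lions lemma [Lio69, Chapter 1, §12]. Along a subsequence, $\rho^k\to\rho^-$ a.e. and $j^k\rightharpoonup j^-$ in $L^2$. The limit solves the continuity equation on $\mathbb R$ with initial datum $\rho_0^+$. It satisfies $\rho^-\le\bar\rho$ on $\{x<0\}$ and vanishes on $\{x>0\}$. By lower semicontinuity, $\iint|j^-|^2/\rho^-<\infty$. In particular, mass is conserved and the normalized curve is continuous in $\mathcal P_2$.

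On $\{x<0\}$ we have $j^-=\rho^-u-\partial_x(\rho^-)^m$. Since $(\rho^-)^m\le C|x|$, the pressure has no jump at the origin, and this identity holds on $\mathbb R$. Finally, $\iint\rho^-u^2\le\iint\bar\rho u^2<\infty$. Together with the bound on $j^-$, this gives condition (a). So $(\rho^-,u)$ is admissible, it has the same initial datum as $\rho^+$, and it carries no mass on $(0,\infty)$. ∎

## A Appendix

**Lemma A.1.** *Let $\mathsf k(x)=2^{-d}e^{-\sum|x_i|}$, and let $\psi\in W^{1,1}_{\rm loc}(\mathbb R^d)$ be integrable against $\mathsf k$. Then*
$$\int\Big|\psi-\int\psi\,\mathsf k\Big|\,\mathsf k\le2\sum_{i=1}^d\int|\partial_i\psi|\,\mathsf k .$$

*Proof.* For $d=1$, Fubini's theorem gives $\int|\psi-\psi(0)|e^{-|x|}\le\int|\psi'|e^{-|x|}$. Replacing $\psi(0)$ by the mean costs a factor two. In general, average over one coordinate at a time and sum the resulting inequalities. ∎

**Lemma A.2.** *If $G\in C^2(\mathbb R^d)$ is nonnegative, then $|\nabla G|^2\le2\|D^2G\|_\infty\,G$.*

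*Proof.* For all $y$ we have $0\le G(x+y)\le G(x)+\nabla G(x)\cdot y+\frac12\|D^2G\|_\infty|y|^2$. Minimize the right-hand side over $y$. ∎
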